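# Nearly i.i.d. sampling on general state spaces via a shuffled Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact samplers on general state spaces are often too expensive to run once for every draw, while the usual guarantee for a thinned Markov chain needs a lag that grows with the sample size. We show that this growth can be avoided by forgetting the order of the draws. For every stationary Markov chain and every $n$, a random permutation of $n$ consecutive states is within $400\chi$ of an i.i.d. sample in total variation. Here $\chi^2$ is the chi-square divergence of the law of two consecutive states from the product of its marginals. For reversible chains the bound is sharp up to a universal constant. We also determine the minimax number of transitions per draw, and show that thinning and shuffling attains it to leading order among all methods of processing a run. A truncated form of the bound covers chains with $\chi=\infty$. We apply it to a Metropolis-Hastings sampler, a bivariate Gibbs sampler and the Bayesian one-way random effects model.

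## 1 Introduction

Consider a distribution $\pi$ that cannot be sampled directly, together with a Markov chain that preserves $\pi$ and is easy to simulate. An i.i.d. sample from $\pi$ would settle the two standing difficulties of Markov chain Monte Carlo, namely initial bias and the assessment of error. Flegal and Herbei (2012), building on Asmussen et al. (1992) and Blanchet and Meng (2005), obtain such a sample on a general state space from drift and minorization conditions and a Bernoulli factory. Their algorithm starts afresh for every draw and has infinite expected running time. Later work includes faster factories (Huber, 2016) and efficient exact samplers for uniformly ergodic chains with an atom (Lee et al., 2014) and for finite chains (Göbel et al., 2024).

Flegal and Herbei observe that one exact draw is enough to dispose of burn-in. This leaves the question of what the other $n-1$ draws must cost. The obvious proposal is to start the chain at the exact draw and retain every $t$th state. The classical bound on the distance to an i.i.d. sample is $(n-1)\beta(t)$, where $\beta$ is the absolute regularity coefficient (Berbee, 1979; Yu, 1994). For a geometrically ergodic chain it calls for $t$ of order $\log n$. Some growth is unavoidable, since at a fixed lag the frequencies of consecutive pairs eventually expose any dependence.

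That test uses the order of the draws, which means, quantiles, histograms and likelihoods all ignore. We therefore permute the retained values at random. Let $D_n(P)$ be the total variation distance between an i.i.d. sample and $n$ shuffled states of a stationary chain with kernel $P$. Let $\chi(P)$ be the $L^2(\pi\times\pi)$ distance between the transition density, taken relative to $\pi$, and the constant $1$. Our main result is
$$
\tfrac1{100}\min\{1,\chi(P)\}\;\le\;\sup_{n\ge1}D_n(P)\;\le\;400\,\chi(P). \tag{1}
$$
The upper bound holds for every chain and the lower bound for every reversible chain. Thus, once $\chi(P^t)$ is small, a thinned run of any length can be coupled so that, with high probability, it is a rearrangement of exact i.i.d. draws.

Among reversible chains with $\chi(P^t)\le H\rho^t$, this gives error $\delta$ at a cost of $\{\log(H/\delta)+O(1)\}/\log(1/\rho)$ transitions per draw, up to rounding. We prove that no method of processing the run does better over this class. Restarting from earlier states can save at most a factor of two in the leading term.

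The closest earlier work is de Bernardini et al. (2018), who discovered that $D_n$ can be bounded uniformly in $n$. They use the soft local times of Popov and Teixeira (2015). They assume a compact metric space with polynomial covering numbers and a Hölder continuous transition density that is uniformly close to $1$. Their bound is the supremum distance from $1$ times a factor involving the covering and Hölder constants. The upper bound in (1) needs none of these assumptions, has no such factor, and uses the norm that the lower bound shows to be correct. Related bounds that do not deteriorate with $n$ are known for independent pairs whose matching is hidden (Bai and Hsing, 2005) and for shuffled independent variables with different laws (Han and Niles-Weed, 2024).

Our proof uses the split chain, as the exact samplers do, but lets it regenerate from $\pi$ with weight one, so that the residual kernel is signed. Signed expansions for two-state chains appear in Čekanavičius and Mikalauskas (1999), and smoothing by an i.i.d. sample is standard in multinomial approximation (Roos, 2001). The difficulty here is that the dependent sample has to supply its own smoothing. We establish this by an induction on the sample size, in the spirit of Bolthausen (1984).

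Section 2 states the two halves of (1), and Section 3 develops the signed split chain. Section 4 gives the algorithm, a rule for the lag and the optimality theorem. Sections 5 and 6 treat the three examples of Flegal and Herbei (2012), and Section 7 discusses limitations. Proofs are in the appendices.

## 2 Independence via a random permutation

Let $\mathsf X$ be a standard Borel space and let $P$ be a Markov kernel on $\mathsf X$ with invariant probability measure $\pi$. Let $X_1,X_2,\dots$ be the stationary chain, and let $\sigma$ be an independent uniform permutation of $\{1,\dots,n\}$. Define
$$
D_n(P)=d_{TV}\big(\mathcal L(X_{\sigma(1)},\dots,X_{\sigma(n)}),\,\pi^n\big),
$$
where $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. For example, a confidence set that ignores the order of the data and has coverage $1-\alpha$ under i.i.d. sampling has coverage at least $1-\alpha-D_n(P)$ under the chain.

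Write $L^2_0$ for the functions in $L^2(\pi)$ with mean zero. If $\pi(dx)P(x,dy)=k(x,y)\pi(dx)\pi(dy)$, set
$$
\chi(P)^2=\iint\{k(x,y)-1\}^2\,\pi(dx)\pi(dy).
$$
If there is no such density, set $\chi(P)=\infty$. Equivalently, $\chi(P)$ is the Hilbert-Schmidt norm of $P$ on $L^2_0$. We write $\|P\|$ for its operator norm on $L^2_0$. A reversible geometrically ergodic chain has $\|P\|<1$ (Roberts and Rosenthal, 1997).

### 2.1 Upper bound

To include chains with $\chi(P)=\infty$, we state the bound in terms of a minorization condition. Suppose a measurable function $r\ge0$ satisfies
$$
P(x,A)\ge\int_A r(x,y)\,\pi(dy)\quad\text{for $\pi$-almost every $x$ and all measurable $A$.}\tag{2}
$$
Define
$$
\varepsilon^2=\int \mathrm{Var}_\pi\{r(x,\cdot)\}\,\pi(dx),\qquad \eta=1-\iint r(x,y)\,\pi(dx)\pi(dy).
$$

**Theorem 1.** *Under (2), for every $n\ge1$,*
$$
D_n(P)\le 400\,\varepsilon+2(n-1)\eta .
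$$
*If $\varepsilon\le1/400$, the constant $400$ may be replaced by $4$.*

*Proof.* See Appendix A. ∎

The choice $r=k$ has $\eta=0$ and gives the upper bound in (1). In general, only the mass omitted from $r$ is charged once per draw.

### 2.2 A converse

**Theorem 2.** *If $P$ is reversible with respect to $\pi$, then*
$$
\liminf_{n\to\infty}D_n(P)\ge\tfrac1{100}\min\{1,\chi(P)\}.
$$
*If in addition $\chi(P)=\infty$, then $D_n(P)\to1$.*

*Proof.* See Appendix B. ∎

**Remark 1.** Let $P$ be reversible and geometrically ergodic, and let $0<\delta<1$. Since $\chi(P^{t+j})\le\chi(P^t)\|P\|^j$, the two theorems show that a single lag achieves error $\delta$ for all $n$ if and only if some power of $P$ is Hilbert-Schmidt. This includes the ergodic trace-class data augmentation algorithms studied by Khare and Hobert (2011).

## 3 Signed split chain

In this section $P$ has density $k=1+K$ and $\varepsilon=\|K\|_2<\infty$. Since $P$ is stochastic and preserves $\pi$, almost every section $K(x,\cdot)$ and $K(\cdot,y)$ belongs to $L^2_0$.

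### 3.1 A representation by tours

For symmetric functions $F\in L^1(\pi^a)$ and $G\in L^1(\pi^b)$, let
$$
F*G=\mathrm{Sym}(F\otimes G),
$$
where $\mathrm{Sym}$ averages over all permutations of the arguments. For probability densities, this operation pools two independent samples and shuffles them. It is bilinear, commutative and associative, and $\|F*G\|_1\le\|F\|_1\|G\|_1$.

Let $1_n$ be the constant function $1$ on $\mathsf X^n$. The shuffled sample has density
$$
w_n=\mathrm{Sym}\prod_{i=1}^{n-1}\{1+K(x_i,x_{i+1})\},
$$
so $D_n(P)=\frac12\|w_n-1_n\|_1$. Set $w_0=1$.

Expand the product and regard each choice of the term $1$ as a regeneration. The regenerations cut the sample into tours. A tour of length $m$ has the signed density
$$
c_1=1_1,\qquad c_m=\mathrm{Sym}\{K(x_1,x_2)\cdots K(x_{m-1},x_m)\}\quad(m\ge2).
$$
For $0\le\lambda\le1$, let $w_n^\lambda$ denote $w_n$ with $K$ replaced by $\lambda K$. Summing over ordered lists of positive tour lengths gives
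$$
w_n^\lambda=\sum_{j}\ \sum_{m_1+\dots+m_j=n}(\lambda^{m_1-1}c_{m_1})*\dots*(\lambda^{m_j-1}c_{m_j}).\tag{3}
$$

If one tour is singled out, the tours before it and after it form two independent samples. Accordingly, put
$$
u_N^\lambda=\sum_{a+b=N}w_a^\lambda*w_b^\lambda ,
$$
where $a,b\ge0$. Multiplying each term of (3) by $m_1+\dots+m_j=n$ gives
$$
n\,w_n^\lambda=\sum_{m=1}^n m\lambda^{m-1}\,c_m*u^\lambda_{n-m}.\tag{4}
$$
Differentiating (3) gives
$$
\frac{d}{d\lambda}w_n^\lambda=\sum_{m=2}^n(m-1)\lambda^{m-2}\,c_m*u^\lambda_{n-m}.\tag{5}
$$
Since $w_n^0=1_n$, it remains to bound the terms in (5).

### 3.2 Hiding the ends of a tour

For symmetric $F\in L^1(\pi^a)$ define the seminorm
$$
h(F)=\sup\{\|F*g\|_1:\ g\in L^2_0,\ \|g\|_2\le1\}.
$$
It measures how much a change in the law of one extra point can be seen after that point is shuffled into the sample. We have
$$
h(F)\le\|F\|_1,\qquad h(F*G)\le\|F\|_1\,h(G),\qquad h(1_n)\le(n+1)^{-1/2}.\tag{6}
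$$
The last bound holds because $1_n*g=(n+1)^{-1}\sum_{i=1}^{n+1}g(x_i)$.

A tour of length at least two integrates to zero in each of its two end variables. The first lemma hides one end in each of two samples.

**Lemma 1.** *For $m\ge1$, $\|c_m\|_1\le\varepsilon^{m-1}$. For $m\ge2$ and all symmetric integrable $F$ and $G$,*
$$
\|F*G*c_m\|_1\le1.26\,\varepsilon^{m-1}h(F)h(G).
$$

The second lemma shows that the Markov sample hides a point almost as well as an i.i.d. sample does.

**Lemma 2.** *Suppose $\varepsilon\le1/400$. For all $n\ge0$, $m\ge2$ and $\lambda\in[0,1]$,*
$$
h(w_n^\lambda)\le\frac{1.4}{\sqrt{n+1}}\qquad\text{and}\qquad\|c_m*u_n^\lambda\|_1\le7.8\,\varepsilon^{m-1}.
$$

Both lemmas are proved in Appendix A. Integrating (5) over $[0,1]$ now gives, for $\varepsilon\le1/400$,
$$
D_n(P)\le\frac12\sum_{m\ge2}7.8\,\varepsilon^{m-1}\le4\varepsilon.\tag{7}
$$

## 4 Sampling algorithm

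---

**Shuffled sampling algorithm for $\pi$:**

1. Obtain $X_1$ from an exact sampler or by burn-in.
2. Run the chain and retain $X_1,X_{1+t},\dots,X_{1+(n-1)t}$.
3. Return the retained values in uniformly random order.

---

The output is within $d_{TV}(\mathcal L(X_1),\pi)+D_n(P^t)$ of $\pi^n$. The initial error is incurred only once, and from now on we take $X_1\sim\pi$. Steps 2 and 3 require no densities or regeneration times.

### 4.1 Choice of lag

**Theorem 3.** *Let $P$ be reversible on a Borel subset of $\mathbb R^d$, with $\|P\|\le\rho$ for some $\rho\in(0,1)$. Suppose $P$ has a Lebesgue transition density bounded by $B$. For a Borel set $A$ of volume $|A|$, put $\varepsilon_t=\rho^{t-1}(B|A|)^{1/2}$. Then*
$$
D_n(P^t)\le400\,\varepsilon_t+2n\,\pi(A^c),
$$
*and $400$ may be replaced by $4$ if $\varepsilon_t\le1/400$. In particular, if $\int e^{a|x|}\pi(dx)<\infty$ for some $a>0$, then error $\delta\in(0,1)$ is achieved whenever*
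$$
t\ \ge\ \frac{\frac d2\log\log(en/\delta)+\log(1/\delta)}{\log(1/\rho)}+C,\tag{8}
$$
*where $C$ depends on neither $n$ nor $\delta$.*

*Proof.* See Appendix C. ∎

### 4.2 Optimality

One might hope to do better by selecting states adaptively, or by estimating the kernel and generating new points. We next compare the algorithm with all such procedures.

Fix $\rho\in(0,1)$ and $H\ge2$. Let $\mathcal C$ be the class of reversible pairs $(P,\pi)$ on $[0,1]$ with $\chi(P^t)\le H\rho^t$ for all $t\ge1$. A procedure with budget $N$ receives $X_1\sim\pi$, generates $X_2,\dots,X_N$, and returns $n$ points by any measurable randomized rule. It knows $\rho$ and $H$, but not $P$ or $\pi$.

In a *single-run* procedure, $X_i$ is drawn from $P(X_{i-1},\cdot)$. In a *branching* procedure, $X_i$ is a fresh draw from $P(X_j,\cdot)$, where $j<i$ is chosen adaptively. Let $N_1(n)$ and $N_2(n)$ be the smallest budgets for which a procedure of the respective type is within $\delta$ of $\pi^n$ throughout $\mathcal C$.

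**Theorem 4.** *There is a universal constant $c>0$ such that, for $0<\delta<c$,*
$$
\frac{\log(cH/\delta)}{\log(1/\rho)}\le\liminf_{n\to\infty}\frac{N_1(n)}n\le\limsup_{n\to\infty}\frac{N_1(n)}n\le\left\lceil\frac{\log(400H/\delta)}{\log(1/\rho)}\right\rceil .
$$
*The shuffled sampling algorithm attains the upper bound. Moreover,*
$$
\liminf_{n\to\infty}\frac{N_2(n)}n\ge\frac{\log(cH/\delta)}{2\log(1/\rho)}.
$$

*Proof.* See Appendix D. ∎

## 5 Toy examples

Both targets in this section can be sampled directly. They illustrate two reasons why $\chi(P^t)$ can be infinite at every lag: repeated states, and random walk behavior in the tails.

### 5.1 Metropolis-Hastings example

Let $\pi$ be the $\mathrm{Exp}(1)$ distribution, and let $P$ be the Metropolis sampler with proposal uniform on $[x-4,x+4]$. This chain is geometrically ergodic (Flegal and Herbei, 2012, Section 5.1), so $\rho=\|P\|<1$. The probability of moving from $x$ is
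$$
a(x)=\frac{1-e^{-4}+\min(x,4)}8\in[0.12,\ 5/8].
$$
Given the past, a retained value repeats its predecessor with probability at least $(3/8)^t$. An i.i.d. sample has no ties, so
$$
D_n(P^t)\ge1-\{1-(3/8)^t\}^{n-1}.
$$
Plain thinning therefore needs a lag of order $\log n$, even after shuffling.

A Bernoulli factory removes this obstacle. Let $J$ be the kernel of the chain of accepted moves (see Douc and Robert, 2011). It is reversible with respect to $\tilde\pi(dx)=a(x)\pi(dx)/\pi(a)$, and its Lebesgue density is at most $2$. Its Dirichlet form satisfies
$$
\mathcal E_J(g)=\frac{\mathcal E_P(g)}{\pi(a)}\ge(1-\rho)\frac{\mathrm{Var}_\pi (g)}{\pi(a)}\ge(1-\rho)\mathrm{Var}_{\tilde\pi}(g).
$$
Hence its spectrum on $L^2_0(\tilde\pi)$ lies in $[-1,\rho]$. The kernel $(J+J^2)/2$ then has norm at most $\max\{\rho,1/8\}$ and density at most $2$. For fixed $\delta$, Theorem 3 gives $25n$ draws within $\delta/2$ of an i.i.d. sample from $\tilde\pi$, using a lag of order $\log\log n$.

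Now accept each draw $x$ independently with probability $0.06/a(x)$, which converts $\tilde\pi$ to $\pi$. One trial transition from $x$ supplies a $\mathrm{Bernoulli}(a(x))$ variate. For $p\ge\beta$ with $\beta\le1/2$ known, Lee et al. (2014, Propositions 1, 2 and 4) produce a $\mathrm{Bernoulli}(\beta/(2p))$ variate from at most $11/p$ $\mathrm{Bernoulli}(p)$ variates on average. We use this with $\beta=0.12$.

The expected number of acceptances exceeds $2n$, so fewer than $n$ occur with probability at most $e^{-n/4}$. For large $n$, the first $n$ accepted values are therefore within $\delta$ of $\pi^n$. The expected cost is $O(\log\log n)$ transitions of $P$ per draw.

### 5.2 Gibbs example

Take $m$ observations from $\mathrm N(\mu,\theta)$ with prior density proportional to $\theta^{-1/2}$. As in Flegal and Herbei (2012, Section 5.2), let $m=11$ and let the sample variance be $s^2=4$. The $\theta$-component of the Gibbs sampler is a reversible chain with recursion
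$$
\theta'=\frac{44+\theta Z^2}{W},
$$
where $Z\sim\mathrm N(0,1)$ and $W\sim\chi^2_{10}$ are independent. Under the posterior, $G=22/\theta$ has the $\mathrm{Gamma}(4.5,1)$ distribution.

Since $E(Z^2/W)=1/8$, each transition divides Lipschitz constants by at least $8$. As $\theta$ has finite variance, $\|P^tg\|_2=O(8^{-t})$ for Lipschitz $g\in L^2_0$. These functions are dense, so the spectral theorem gives $\|P\|\le1/8$.

On the scale $\log\theta$, the transition density is a mixture of translates of the density of $-\log W$. We may thus take $B=5^5e^{-5}/4!<0.88$. The set $A=\{10^{-5}\le G\le120\}$ has length less than $16.4$ on this scale, and
$$
\pi(A^c)\le10^{-22.5}/\Gamma(5.5)+2^{4.5}e^{-60}<10^{-24}.
$$
Hence $\varepsilon_t\le4\cdot8^{1-t}$, and Theorem 3 gives
$$
D_n(P^9)<10^{-6}\qquad\text{for every }n\le10^{16}.
$$
Drawing a fresh $\mu$ from its full conditional for each retained $\theta$ gives the same bound for the joint posterior. For comparison, the exact sampler of Flegal and Herbei used about $1.5\times10^6$ tours per draw on this example.

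**Remark 2.** No fixed lag works for all $n$ here. For fixed $t$ and starting values $\theta_0\ge1$, the recursion places $\theta_t/\theta_0$ between two positive random variables that do not depend on $\theta_0$. Hence there is an $R$ such that, on the logarithmic scale, the $t$-step density $p_t(u,\cdot)$ gives mass at least $1/2$ to $[u-R,u+R]$ for all $u\ge0$. For $v$ in this interval, the stationary density $f$ satisfies $f(u)/f(v)\ge e^{-4.5R-22}$. By Cauchy-Schwarz,
$$
1+\chi(P^t)^2=\iint p_t(u,v)^2\frac{f(u)}{f(v)}\,dv\,du=\infty,
$$
and Theorem 2 applies.

## 6 Bayesian random effects model

Consider the model
$$
Y_{ij}=\phi_i+\zeta_{ij},\qquad i=1,\dots,q,\quad j=1,\dots,m_i,
$$
with independent $\phi_i\sim\mathrm N(\mu,\sigma_\phi^2)$ and $\zeta_{ij}\sim\mathrm N(0,\sigma_e^2)$. Give $\mu$ a flat prior, and give the two variances independent proper priors $\mathrm{IG}(\alpha_1,\beta_1)$ and $\mathrm{IG}(\alpha_2,\beta_2)$. Put $M=\sum_i m_i$.

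The block Gibbs sampler alternates between $\theta=(\sigma^2_\phi,\sigma^2_e)$ and $\xi=(\mu,\phi)$. Assume it is geometrically ergodic, as Flegal and Herbei (2012, Section 6) verify for the styrene exposure data. The $\theta$-chain is then reversible and geometrically ergodic (Liu et al., 1994; Roberts and Rosenthal, 2001), so its norm is at most some $\rho\in(0,1)$. We check the other conditions of Theorem 3 on the scale $u=(\log\sigma_\phi^2,\log\sigma_e^2)$.

Given $\xi$, the variances are independent inverse gamma variables with shapes $a_1=q/2+\alpha_1$ and $a_2=M/2+\alpha_2$. Their scale parameters only translate the law of $u$. The transition density is therefore bounded by
$$
B=\prod_{j=1}^2a_j^{a_j}e^{-a_j}/\Gamma(a_j).
$$

The likelihood with $\xi$ integrated out is a constant multiple of the normal density of $M-1$ orthonormal contrasts of the data. Their covariance matrix is at least $\sigma_e^2I$, so this likelihood is at most a constant times $(\sigma_e^2)^{-(M-1)/2}$. The posterior density of $\theta$ is thus bounded by a constant times a product of two proper inverse gamma densities. It follows that $|u|$ has an exponential moment.

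Theorem 3 now applies with $d=2$. For fixed $\delta$, a lag of
$$
t=\frac{\log\log n}{\log(1/\rho)}+O(1),
$$
followed by a fresh draw of $\xi$ for each retained $\theta$, gives a sample within $\delta$ of $n$ i.i.d. draws from the full posterior.

## 7 Discussion

The algorithm is not an exact sampler. Its output agrees with an i.i.d. sample with probability at least $1-\delta$ under a coupling, and the user cannot observe whether this event occurred. A certified lag also requires a quantitative convergence bound. In return, one error $\delta$ covers the entire sample and every order-free analysis of it.

The results do not recommend thinning for the estimation of a single mean, where discarding states usually increases the variance (MacEachern and Berliner, 1994). They concern analyses whose guarantees assume independence.

We have not optimized the constants. We also leave open whether the order $\log\log n$ is necessary in Sections 5 and 6, and what replaces Theorem 2 for nonreversible chains.

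## Appendix A: Proof of Theorem 1

### A.1 Proof of Lemma 1

The integral operator with kernel $|K|$ has norm at most $\varepsilon$ on $L^2(\pi)$. Therefore $\|c_m\|_1\le\langle1,|K|^{m-1}1\rangle\le\varepsilon^{m-1}$.

Let $m\ge3$. Set $\alpha(y)=\|K(\cdot,y)\|_2$ and $\beta(x)=\|K(x,\cdot)\|_2$, so that $\|\alpha\|_2=\|\beta\|_2=\varepsilon$. Symmetrizing first over a subset of the variables does not change the full symmetrization. Hence $F*G*c_m$ is the symmetrization of
$$
(\mathbf y,\mathbf z,x_2,\dots,x_{m-1})\mapsto\{F*K(\cdot,x_2)\}(\mathbf y)\ \{G*K(x_{m-1},\cdot)\}(\mathbf z)\prod_{i=2}^{m-2}K(x_i,x_{i+1}).
$$
Take absolute values and integrate first over $\mathbf y$ and $\mathbf z$. The sections of $K$ lie in $L^2_0$, so
$$
\|F*G*c_m\|_1\le h(F)h(G)\,\langle\alpha,|K|^{m-3}\beta\rangle\le\varepsilon^{m-1}h(F)h(G).
$$

Let $m=2$. Take a singular value decomposition $K=\sum_is_i\,f_i\otimes g_i$, where $(f_i)$ and $(g_i)$ are orthonormal in $L^2_0$ and $\sum_i s_i^2=\varepsilon^2$. The series converges in $L^2$ and hence in $L^1$, so it suffices to treat a finite sum. Put $F_i=F*f_i$. Then $F*G*c_2$ is the symmetrization of
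$$
(\mathbf y,\mathbf z)\mapsto\Big\{G*\sum_is_iF_i(\mathbf y)g_i\Big\}(\mathbf z).
$$
Integrating first over $\mathbf z$ gives
$$
\|F*G*c_2\|_1\le h(G)\,\Big\|\Big(\sum_is_i^2F_i^2\Big)^{1/2}\Big\|_1 .
$$
Let $Z_i$ be independent standard normal variables. For real numbers $b_i$ we have $(\sum b_i^2)^{1/2}=E|\sum Z_ib_i|/E|Z_1|$, and $1/E|Z_1|<1.26$. The last norm is therefore at most
$$
1.26\,E\Big\|F*\sum_iZ_is_if_i\Big\|_1\le1.26\,h(F)\,E\Big(\sum_iZ_i^2s_i^2\Big)^{1/2}\le1.26\,h(F)\,\varepsilon. \qquad∎
$$

### A.2 Proof of Lemma 2

We prove the bound on $h(w_n^\lambda)$ by induction on $n$, simultaneously for all $\lambda\in[0,1]$. It holds for $n=0$ by (6). Suppose it holds for all indices below $n$.

By convexity of $x\mapsto\{x(N+2-x)\}^{-1/2}$,
$$
\sum_{a+b=N}\frac1{\sqrt{(a+1)(b+1)}}\le\int_0^{N+2}\frac{dx}{\sqrt{x(N+2-x)}}<3.15 .
$$
Lemma 1 and the induction hypothesis give, for $N<n$ and $m\ge2$,
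$$
\|c_m*u_N^\lambda\|_1\le1.26\cdot1.4^2\cdot3.15\,\varepsilon^{m-1}\le7.8\,\varepsilon^{m-1}.\tag{9}
$$

Next we cut a single sample in two by means of (4). For $1\le a<n$,
$$
\|c_m*w_a^\lambda\|_1\le\frac1a\sum_{j=1}^aj\,\|c_j\|_1\,\|c_m*u^\lambda_{a-j}\|_1
\le\frac{7.8\,\varepsilon^{m-1}}{a(1-\varepsilon)^2}\le\frac{16\,\varepsilon^{m-1}}{a+1}.\tag{10}
$$
The final bound also holds for $a=0$, by Lemma 1.

Now let $2\le m\le n$ and $N=n-m$. Each term of $u_N^\lambda$ has one factor of length at least $N/2$ and one of length $b\le N/2$. Using (6), apply (10) to the longer factor and the induction hypothesis to the shorter. This yields
$$
h(c_m*u_N^\lambda)\le2\cdot\frac{16\,\varepsilon^{m-1}}{N/2+1}\sum_{0\le b\le N/2}\frac{1.4}{\sqrt{b+1}}
\le\frac{90\,\varepsilon^{m-1}}{\sqrt{N/2+1}}\le\frac{90\sqrt{m+1}\;\varepsilon^{m-1}}{\sqrt{n+1}}.
$$
The last step uses $(n-m+2)(m+1)-2(n+1)=(n-m)(m-1)\ge0$.

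Integrate (5) from $0$ to $\lambda$ and use the bound on $h(1_n)$ in (6). Since $\varepsilon\le1/400$,
$$
\sqrt{n+1}\;h(w_n^\lambda)\le1+90\sum_{m\ge2}\sqrt{m+1}\;\varepsilon^{m-1}\le1+90\cdot1.74\,\varepsilon\le1.4 .
$$
This closes the induction. Consequently (9) holds for every $N$. ∎

### A.3 Completion of the proof

Since $D_n\le1$, we may assume $\varepsilon\le1/400$. Define
$$
a(x)=1-\int r(x,y)\pi(dy),\qquad b(y)=1-\int r(x,y)\pi(dx).
$$
By (2) and invariance, both functions are nonnegative almost everywhere. Each has mean $\eta$. Hence
$$
k'(x,y)=\frac{r(x,y)+a(x)+b(y)}{1+\eta}
$$
is nonnegative and integrates to one in each variable. It is the density of a kernel $P'$ that preserves $\pi$.

The function $\tilde r(x,y)=r(x,y)+a(x)-1$ has $L^2$ norm $\varepsilon$, and
$$
(1+\eta)\{k'(x,y)-1\}=\tilde r(x,y)-\int\tilde r(z,y)\pi(dz).
$$
The right side is an orthogonal projection of $\tilde r$, so $\chi(P')\le\varepsilon$. By (7), $D_n(P')\le4\varepsilon$.

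Both $P(x,dy)$ and $P'(x,dy)$ dominate $r(x,y)\pi(dy)/(1+\eta)$. Therefore
$$
\int d_{TV}\big(P(x,\cdot),P'(x,\cdot)\big)\,\pi(dx)\le1-\frac{1-\eta}{1+\eta}\le2\eta .
$$
Replace the $n-1$ transitions of the chain by $P'$, one at a time. Every intermediate chain has all its marginals equal to $\pi$, so each replacement changes the law of the path by at most $2\eta$. Shuffling cannot increase this distance. ∎

## Appendix B: Proof of Theorem 2

We use two known results.

1. If a stationary Markov chain is ergodic and $f=g-Pg$ with $g\in L^2(\pi)$, then $n^{-1/2}\sum_{i\le n}f(X_i)$ converges in law to $\mathrm N(0,\|g\|_2^2-\|Pg\|_2^2)$ (Gordin and Lifšic, 1978).
2. If $I+\Gamma$ is a positive definite matrix, then $d_{TV}(\mathrm N(0,I),\mathrm N(0,I+\Gamma))\ge\min\{1,\|\Gamma\|_F\}/100$, where $\|\cdot\|_F$ is the Frobenius norm (Devroye et al., 2018, Theorem 1.1). If $I+\Gamma$ is singular, the distance is $1$.

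Suppose first that $Pf=f$ for some nonzero $f\in L^2_0$. Then $E\{f(X_2)-f(X_1)\}^2=0$, so $f$ is constant along the chain. The probability that $f$ is constant on an i.i.d. sample tends to zero, so $D_n(P)\to1$.

Otherwise the chain is ergodic, and the spectral subspaces of $P$ for the intervals $[-1,1-1/j]$ have dense union in $L^2_0$. Choose an orthonormal basis $f_1,f_2,\dots$ from this union. The operator $T=2P(I-P)^{-1}$ is defined on the union. It satisfies $\|Tf\|_2\ge\|Pf\|_2$, because $|2x/(1-x)|\ge|x|$ on $[-1,1)$. With $\Gamma_d=(\langle f_i,Tf_j\rangle)_{i,j\le d}$, it follows that
$$
\sup_d\|\Gamma_d\|_F^2=\sum_j\|Tf_j\|_2^2\ge\chi(P)^2.
$$

The statistic $n^{-1/2}\sum_{i\le n}(f_1,\dots,f_d)(X_i)$ is unchanged by shuffling. By the first result and the Cramér-Wold device, its limit law is $\mathrm N(0,I+\Gamma_d)$. Under i.i.d. sampling the limit is $\mathrm N(0,I)$. Total variation is lower semicontinuous under weak convergence, so
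$$
\liminf_n D_n(P)\ge d_{TV}\big(\mathrm N(0,I),\mathrm N(0,I+\Gamma_d)\big)\quad\text{for every }d.
$$
The second result now gives the first assertion.

If $\gamma_i\ge-1$ are the eigenvalues of $\Gamma_d$, the Hellinger affinity of the two normal laws is
$$
\prod_i\left\{1-\frac{\gamma_i^2}{(2+\gamma_i)^2}\right\}^{1/4}.
$$
When $\chi(P)=\infty$ we have $\sum_i\gamma_i^2\to\infty$, and this product tends to zero. Total variation is at least one minus the affinity, which proves the second assertion. ∎

## Appendix C: Proof of Theorem 3

Let $p$ be the transition density. Since $\pi=\pi P$, the measure $\pi$ has a Lebesgue density $f$. By detailed balance, $P$ has density
$$
k(x,y)=\frac{p(x,y)}{f(y)}=\frac{p(y,x)}{f(x)}
$$
relative to $\pi$, almost everywhere. Thus
$$
\int_A\int k(x,y)^2\,\pi(dy)\pi(dx)\le\int_A\int p(x,y)p(y,x)\,dy\,dx\le B|A|.
$$
By reversibility,the density $k_t(x,\cdot)$ of $P^t(x,\cdot)$ is $P^{t-1}k(x,\cdot)$. Its variance is at most $\rho^{2(t-1)}$ times that of $k(x,\cdot)$. Apply Theorem 1 to $P^t$ with $r(x,y)=1_A(x)k_t(x,y)$, for which $\varepsilon\le\varepsilon_t$ and $\eta=\pi(A^c)$.

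For (8), put $L=\int e^{a|x|}\pi(dx)$ and let $A$ be the centered ball of radius $a^{-1}\log(4Ln/\delta)$. Markov's inequality gives $2n\pi(A^c)\le\delta/2$. Since $|A|$ is at most a constant times $\log^d(en/\delta)$, condition (8) with a suitable $C$ gives $400\varepsilon_t\le\delta/2$. ∎

## Appendix D: Proof of Theorem 4

The upper bound follows from Theorem 1. For the lower bounds we hide a slowly changing variable behind random labels, and detect it with Pearson's statistic.

Set $d=\lfloor H^2\rfloor$ and $M=d+1\ge5$. For $u\in\{1,\dots,M\}$, let $\xi(u)=\sqrt M(e_u-M^{-1}\mathbf 1)$. These vectors lie in the $d$-dimensional space of zero-sum vectors and satisfy $|\xi(u)|^2=d$. For uniform $U$, the vector $\xi(U)$ has mean zero and identity covariance on that space. Write $p_d=\Pr(\chi^2_d\le d)$, which exceeds $1/2$.

### D.1 Clustered samples

**Lemma 3.** *There is a universal $c_1>0$ with the following property. Fix $d$ and $\vartheta>0$. For each $n$ in an unbounded sequence, let $m_1\ge m_2\ge\cdots$ be nonnegative integers with $\sum_j m_j=n$ and $\sum_j m_j^2\ge(1+\vartheta)n$. Let $\xi_j$ be independent copies of $\xi(U)$, and put $S_n=n^{-1/2}\sum_jm_j\xi_j$. Then*
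$$
\limsup_n\Pr(|S_n|^2\le d)\le p_d-c_1\min\{1,\vartheta\sqrt d\}.
$$

*Proof.* We may pass to subsequences. If $m_1\ge\sqrt{2n}$, then, given the other vectors, at most one value of $\xi_1$ gives $|S_n|^2\le d$. The probability is then at most $1/M\le p_d-3/10$.

Otherwise, assume that $m_j/\sqrt n\to a_j<\infty$ for each $j$, and that $\sum_j m_j^2/n\to v\in[1+\vartheta,\infty]$. If $v=\infty$, Lindeberg's theorem for the standardized sum shows that the probability tends to zero.

Suppose $v<\infty$. Separate the first $j_n$ terms, where $j_n\to\infty$ so slowly that
$$
\sum_{j\le j_n}(m_j/\sqrt n-a_j)^2\to0\qquad\text{and}\qquad\sum_{j\le j_n}m_j=o(n).
$$
Lindeberg's theorem applies to the remaining terms. Their limiting variance factor $\tau^2=v-\sum_j a_j^2$ is at least $1$, because $m_j^2\ge m_j$. Hence $S_n$ converges in law to $Z+W$, where
$$
W=(\tau^2-1)^{1/2}Z'+\sum_ja_j\xi_j
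$$
and $Z,Z'$ are standard normal vectors independent of each other and of the $\xi_j$.

We have $E|W|^2=(v-1)d\ge\vartheta d$. Expanding the fourth moment of a sum of independent centered vectors gives $E|W|^4\le3(E|W|^2)^2$. By the Paley-Zygmund inequality,
$$
\Pr(|W|^2\ge\vartheta d/2)\ge1/12.\tag{11}
$$

Let $\Psi(x)=\Pr(|Z+w|^2\le d)$ for $|w|^2=x$, and let $\varphi_k$ be the $\chi^2_k$ density. The Poisson mixture formula for the noncentral chi-square law gives
$$
-\Psi'(x)=E\,\varphi_{d+2+2Q}(d),\qquad Q\sim\mathrm{Poisson}(x/2).
$$
By Stirling's formula, $\varphi_{d+2}(d)$ is at least a universal multiple of $d^{-1/2}$. For $j\le\sqrt d$,
$$
\frac{\varphi_{d+2+2j}(d)}{\varphi_{d+2}(d)}=\prod_{i=1}^j\frac1{1+2i/d}\ge e^{-2}.
$$
Also $\Pr(Q\le\sqrt d)\ge1/2$ when $x\le\sqrt d$. Thus $\Psi$ is decreasing, and
$$
\Psi(0)-\Psi(x)\ge c_2\min\{1,x/\sqrt d\}
$$
for a universal $c_2>0$. Since $\Psi(0)=p_d$ and $\Pr(|Z+W|^2\le d)=E\Psi(|W|^2)$, the claim follows from (11). ∎

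### D.2 Randomly labelled chains

Let $L$ be a large integer, and consider the following chain on $\{1,\dots,M\}\times\{1,\dots,L\}$. At each step, the first coordinate is kept with probability $\rho$ and is otherwise refreshed uniformly. The second coordinate is always refreshed uniformly. The chain is reversible for the uniform law, and $\chi(P^t)=\sqrt d\,\rho^t$.

Embed the chain in $[0,1]$ by giving its states independent uniform labels, and put $P(x,\cdot)=\pi$ off the labels. Almost every labelling defines a member of $\mathcal C$.

Given the labelling, let $\mathcal A$ be the event that the $n$ outputs are distinct labels whose first coordinates $U_1,\dots,U_n$ satisfy
$$
\Big|n^{-1/2}\sum_{i=1}^n\xi(U_i)\Big|^2\le d.\tag{12}
$$
Let $p_{n,d}$ be the probability of (12) for independent uniform $U_i$, so that $p_{n,d}\to p_d$. Then $\pi^n(\mathcal A)\ge p_{n,d}-n^2/L$.

Now run a procedure with budget $N$, revealing each label when its state is first visited. Except with probability at most $N^2/L$, all visited states are distinct. We can therefore couple the run, outside that event, with an ideal run whose observations are i.i.d. uniform and independent of all refresh indicators and refreshed values.

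The ideal run selects a tree on $N$ vertices, recording which state was generated from which. It also selects the outputs. These choices are independent of the refresh variables, and almost surely no output equals an unrevealed label.

Let $\bar p_n$ be the largest probability of (12) over all deterministic trees on $N$ vertices and all choices of $n$ distinct vertices. For a single run, the tree is required to be a path. Set $\bar p_n=0$ if $N<n$. Averaged over the labelling, the procedure gives $\mathcal A$ probability at most $\bar p_n+N^2/L$. If it has error at most $\delta$ throughout $\mathcal C$, letting $L\to\infty$ yields
$$
\delta\ge p_{n,d}-\bar p_n.\tag{13}
$$

Fix a tree and $n$ of its vertices, and delete the edges on which the first coordinate is refreshed. The resulting components carry independent uniform first coordinates. Let $m_j$ be the number of chosen vertices in the $j$th component. Then $\sum_j m_j^2-n$ is twice the number of unordered pairs of chosen vertices that share a component.

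On a path, consecutive chosen vertices form $k=n-1$ pairs joined by edge-disjoint paths. On any tree, there are $k=\lfloor n/2\rfloor$ pairs with this property. Indeed, take a pairing of minimum total length. If two of its paths shared an edge, exchanging partners would shorten it.

In either case the paths have total length at most $N$, and they survive deletion independently. By Jensen's inequality, the number that survive has mean at least $k\rho^{N/k}$. Its variance is at most $n$.

Let $\ell=1$ for single-run procedures and $\ell=2$ for branching procedures. Suppose $N\le\kappa n$ along an unbounded sequence of $n$, and put $\vartheta=\rho^{\ell\kappa}/2$. By Chebyshev's inequality, $\sum_jm_j^2\ge(1+\vartheta)n$ with probability tending to one, uniformly over the trees and vertex sets. Apply Lemma 3 to the cluster sizes that maximize the probability of (12) subject to this constraint. Together with (13), this gives
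$$
\delta\ge c_1\min\{1,\ \rho^{\ell\kappa}\sqrt d/2\}.
$$

Finally, $\sqrt d\ge H/\sqrt2$. Taking $c=c_1/(2\sqrt2)$ and $\delta<c$, we conclude that $\ell\kappa\log(1/\rho)\ge\log(cH/\delta)$. This proves both lower bounds. ∎
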